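\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\G}{\mathcal{G}}
\newcommand{\neig}{\mathcal{N}}
\newcommand{\MP}{\mathrm{MP}}
\newcommand{\Pot}{\mathrm{Pot}}
\newcommand{\St}{\mathrm{St}}
\newcommand{\Smax}{\mathrm{St}_{\max}}
\newcommand{\Smin}{\mathrm{St}_{\min}}
\newcommand{\val}{\mathtt{val}}
\newcommand{\loss}{\mathtt{loss}}
\newcommand{\nxt}{\mathtt{next}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rmax}{r_{\max}}

\title{Rigidity and Market Clearing for Monotone Near-Optimal Strategies in Mean-Payoff Bidding Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

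\begin{abstract}
Agents that are each built to withstand an adversary usually end up playing against one another. In mean-payoff bidding games, the resulting play has been analyzed for two particular constructions of $\eps$-optimal strategies, on trees whose leaves return to the root. We analyze it without fixing a construction. We consider all \emph{monotone budget-based} strategies: the move depends only on the vertex, and the bid at each vertex is a nondecreasing function of the budget. Our games are strongly connected, and no player is indifferent along an entire cycle.

We first prove a rigidity theorem. On graphs of out-degree at most two, every such $\eps$-optimal strategy bids in proportion to the vertex strengths, up to $O(\eps)$, at budgets bounded away from the total. The same holds on every graph for strategies that also keep what they gain from the opponent's mistakes. We deduce that any two such strategies generate, up to $O(\sqrt\eps)$, a mixture of market-clearing flows, which depend only on the game. In generic games and for small $\eps$, the play reaches one of polynomially many attractors, computable in polynomial time from the players' potentials.

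Finally, we consider repeated allocation of items among any number of agents with additive values. Every profile of monotone budget-based strategies that guarantee the proportional share up to $\eps$ yields a maximum Nash welfare allocation up to $O(\sqrt\eps)$. This fails without monotonicity.
\end{abstract}

A designer who knows nothing about the competitors of an agent can protect it by solving a zero-sum game. When every designer does so, the agents meet competitors that are not hostile, and they may earn much more than they were promised. Almagor, Avni, and Ewaied~\cite{AAE26} asked what such agents really earn. They studied the question in \emph{bidding games}~\cite{LLPSU99,AHC19}, in which the right to move a token on a graph is auctioned in each turn, the winner pays the loser, and each player collects the long-run average of the rewards that the token visits.

Their answer concerns two explicit constructions. Two \emph{block strategies} generate an ultimately periodic path in \emph{recurrent} games, namely trees whose leaves point to the root. Two \emph{budget strategies} do so in trees of depth one. They leave general strongly-connected graphs open, and they stress that the analysis is tied to the constructions. This raises a more basic question. \emph{How much of the outcome is forced by worst-case optimality itself?}

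We show that a great deal is forced for budget-based agents that never bid less when they are richer.

\begin{example}\label{ex:intro}
We use the game of~\cite[Ex.~1]{AAE26}. The root $v_0$ has children $v_1$ and $\ell_3$, the vertex $v_1$ has children $\ell_1$ and $\ell_2$, and the leaves point to $v_0$. The rewards in $(\ell_1,\ell_2,\ell_3)$ are $(1,-1,2)$ for Blue, $(2,-1,0)$ for Orange, and $(2,4,-2)$ for Red, and all other rewards are $0$. The worst-case values of the three players are $0.4$, $0.1$, and $0.2$.

Suppose that we know only that the agents are $\eps$-optimal, budget-based, and monotone. Our results imply that Blue and Orange earn $(0.9,0.1)\pm O(\eps)$ when paired, and that Blue and Red earn $(0.4,0.5)\pm O(\eps)$. This holds for any fixed positive initial budgets, and no matter how the agents were built.
\end{example}

\noindent{\bf Motivation.}
In \emph{auction-based scheduling}~\cite{AMS24}, policies for different objectives are developed separately and composed by bidding. Such a design is modular only if the behavior of the system can be predicted from the guarantees of its parts, so that one implementation can replace another. In \emph{fair allocation} with artificial currency~\cite{MKT18,GBI21}, the operator of the mechanism does not write the agents at all. In both settings we need predictions that apply to a whole class of strategies.

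\smallskip
\noindent{\bf Our results.}
Throughout, games are strongly connected, and no player is indifferent along an entire cycle. We study monotone budget-based strategies that are $\eps$-optimal from every positive budget, for small $\eps$. In graphs of out-degree at most two and in allocation games we assume nothing else about them. In general graphs we also require that a strategy keeps what it gains from the opponent's mistakes. We call these strategies \emph{$\eps$-prudent} (Def.~\ref{def:prudent}). The budget strategy is an example. The block strategy is not, since it is not budget-based.

{\bf Rigidity} (Thm.~\ref{thm:rigid}). The known constructions bid the \emph{strength} of the current vertex times a slowly varying normalization. We show that this form is necessary: every $\eps$-prudent strategy has it, up to $O(\eps)$, at budgets bounded away from $1$. We do not assume that bids are small or continuous in the budget.

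{\bf Two players on general graphs} (Thms.~\ref{thm:clearing} and~\ref{thm:generic}). The two normalizations define a price. We show that the long-run frequencies of the play are within $O(\sqrt\eps)$ of a mixture of \emph{clearing flows}, in which each vertex is won by the player who values it more at some price, and payments balance. For generic games we describe the path itself. It moves through a sequence of cycles according to a rule that does not depend on the strategies and is computable in polynomial time from the potentials. This gives the payoffs of two budget strategies, up to $O(\eps)$, in each attractor of every generic strongly-connected game. In generic recurrent games, the attractor determines the payoffs of \emph{all} prudent strategies up to $O(\eps)$.

{\bf Allocation among any number of players} (Thm.~\ref{thm:nash}). When items with additive values are auctioned repeatedly, the worst-case value is the proportional share. We show that every profile of $\eps$-prudent strategies yields a maximum Nash welfare allocation up to $O(\sqrt\eps)$. Thus agents that are only required to secure a $1/n$ share are forced into an outcome that is nearly Pareto optimal and nearly envy-free. Ex.~\ref{ex:nonmono} shows that monotonicity cannot be dropped.

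\smallskip
\noindent{\bf Related work.}
The closest work is~\cite{AAE26}. It proves exact periodicity for fixed strategies, whereas we determine the play up to an error that vanishes with $\eps$. Potentials and strengths come from~\cite{AHC19,AHI18}, and budget-based strategies from~\cite{AJZ21}. These works construct near-optimal strategies, and we are not aware of an earlier converse. Efficient equilibria of finite bidding games are studied in~\cite{MKT18}. For more than two players we use the Richman-equal payment rule of~\cite{BGH26}.

Several specific bid-adjustment rules are known to converge in repeated auctions, to market equilibria~\cite{BCI07,GPK21} or, with redistributed currency, to a stationary point~\cite{BEJ25}. In these works, bids proportional to values are part of the prescribed algorithm. Here they are derived from a worst-case guarantee, and the Lyapunov argument that we then use is in the spirit of that literature. Convergence of first-price auctions is derived in~\cite{HJW13} from axioms on how bidders revise their bids. The guarantees of~\cite{GBI21} bound each agent's utility from below against all competitors, but do not identify the outcome. Our rigidity proof follows the familiar idea that inconsistent prices can be exploited by a bettor (see, e.g.,~\cite{SV01}), and the seesaws of Sec.~\ref{sec:generic} are discrete versions of sliding motions~\cite{Fil88}.

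\section{Preliminaries}

A \emph{mean-payoff bidding game} with $n\ge2$ players is $\G=\langle V,E,w_1,\dots,w_n\rangle$, where $\langle V,E\rangle$ is a finite strongly-connected graph and $w_i:V\to\mathbb R$. Weights are rational in algorithmic statements. We write $\neig(v)$ for the set of successors of $v$, and put $p=1/n$ and $\rho=1/(n-1)$, so that $(1-p)\rho=p$.

A \emph{configuration} consists of a vertex and nonnegative budgets $x_1,\dots,x_n$ that sum to $1$. In each turn, every player bids at most his budget. The highest bidder wins, with ties going to the lowest index. He moves the token to a successor, and pays a $\rho$-fraction of his bid to each other player. For $n=2$ this is the model of~\cite{AAE26}. The \emph{payoff} of Player~$i$ in a play that visits $v_0,v_1,\dots$ is $\MP_i=\liminf_{T}\frac1T\sum_{t<T}w_i(v_t)$.

\begin{definition}{\bf (Monotone budget-based strategies).}
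A \emph{budget-based} strategy~\cite{AJZ21} is a pair $\langle b,m\rangle$. At vertex $v$ with budget $x$, it bids $b(v,x)\in[0,x]$ and moves to $m(v)\in\neig(v)$ upon winning. It is \emph{monotone} if $b(v,\cdot)$ is nondecreasing for every $v$.
\end{definition}

\paragraph*{Values, potentials, and strengths}
Fix a player and omit his index. It is known~\cite{AHC19,AHI18} that for every strongly-connected graph, weight function $w$, and $p\in(0,1)$, there are a number $\val$ and a \emph{potential} $\Pot:V\to\mathbb R$ with
\[
\Pot(v)=p\cdot\Pot^+(v)+(1-p)\cdot\Pot^-(v)+w(v)-\val ,
\]
where $\Pot^+(v)$ and $\Pot^-(v)$ are the maximum and minimum of $\Pot$ on $\neig(v)$. For $n=2$, the number $\val$ is the supremum of the payoffs that the player can guarantee with any budget in $(0,1)$~\cite{AHC19}. We fix one solution for each player. The \emph{strength} of $v$ is $\St(v)=(1-p)(\Pot^+(v)-\Pot^-(v))$.

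\smallskip
\noindent{\bf Standing assumption.} For each player, every cycle contains a vertex of positive strength.
\smallskip

We write $\Smax$ for the largest strength and $\Smin$ for the smallest positive one. By the assumption, any $|V|$ consecutive turns include one at a vertex of strength at least $\Smin$.

For every edge $(v,u)$, the definition of the potential gives
\begin{equation}\label{eq:edge}
\begin{split}
w(v)-\val+\Pot(u)-\Pot(v)&=\St(v)-\big(\Pot^+(v)-\Pot(u)\big)\\
&=-\rho\,\St(v)+\big(\Pot(u)-\Pot^-(v)\big).
\end{split}
\end{equation}
Let $\loss(v)=\Pot^+(v)-\Pot(m(v))$. The \emph{score} of a turn at $v$ is $\St(v)-\loss(v)$ if the player wins, and $-\rho\,\St(v)$ if he loses. If he loses and the token moves to $u$, we call $\Pot(u)-\Pot^-(v)\ge0$ a \emph{gift}. It measures the mistake made by the winner, viewed as an adversary. By~\eqref{eq:edge}, the sum $\sum_{t<T}(w(v_t)-\val)$ equals the sum of the scores and the gifts, up to a bounded term.

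\begin{definition}\label{def:prudent}{\bf (Optimal and prudent strategies).}
Consider all plays that are consistent with a strategy and start with a positive budget for its owner. The strategy is \emph{$\eps$-optimal} if his payoff in all of them is at least $\val-\eps$. It is \emph{strongly $\eps$-optimal} if this holds without counting gifts, that is, the lower limit of the average score is at least $-\eps$.

A game is \emph{two-way} if, for each player, every vertex has at most one successor whose potential is not minimal among its successors. A strategy is \emph{$\eps$-prudent} if it is budget-based, monotone, and strongly $\eps$-optimal. In a two-way game we require only $\eps$-optimality in place of strong $\eps$-optimality.
\end{definition}

Games of out-degree at most two are two-way, and so are the allocation games of Sec.~\ref{sec:alloc}. In other games, a competitor may lead the token to vertices that an adversary would avoid. Strong optimality is what constrains the strategy there.

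Constants in $O(\cdot)$, and the meaning of ``sufficiently small'', depend only on the game and, from Sec.~\ref{sec:range} on, on the initial budgets. They never depend on the strategies. We use Hoffman's bound~\cite{Hof52}: for a fixed feasible system of linear inequalities, the distance of any point from the solution set is at most a constant times its largest violation.

\section{The Structure of Prudent Strategies}

In this section we show that a prudent strategy has almost no freedom beyond the choice of one slowly varying function of the budget.

\subsection{A sufficient condition}
We start with the easy direction, which extends the analysis of the budget strategy in~\cite{AJZ21}.

\begin{lemma}\label{lem:suff}
Let $\eta>0$ be sufficiently small, and let $\gamma$ be an $\eta$-Lipschitz function on $[0,1]$ that vanishes at $0$ and is positive elsewhere. If $\loss\equiv0$ and $|b(v,x)-\gamma(x)\St(v)|\le\eta\gamma(x)$ for all $v$ and $x$, then $\langle b,m\rangle$ is strongly $O(\eta)$-optimal.
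\end{lemma}
\begin{proof}
Bids are $O(\eta)x$, so the budget stays positive. Let $\Phi(x)=\int_x^1 ds/\gamma(s)\ge0$. Within distance $b(v,x)$ of $x$, the function $\gamma$ equals $(1\pm O(\eta))\gamma(x)$. Hence winning raises $\Phi$ by at most $\St(v)+O(\eta)$. Losing adds at least $\rho\, b(v,x)$ to the budget, and lowers $\Phi$ by at least $\rho\,\St(v)-O(\eta)$. The first $T$ scores from budget $x$ therefore sum to at least $-\Phi(x)-O(\eta)T$.
\end{proof}

The \emph{budget strategy} with parameter $\alpha$ bids $\alpha x\,\St(v)$ and moves to a successor of maximal potential. This is the strategy studied in~\cite{AAE26}, with the factor $1/\Smax$ absorbed into $\alpha$. By the lemma, it is $O(\alpha)$-prudent.

\subsection{Prudent strategies are rigid}

\paragraph*{Proof overview.}
We view a bid as an offer to trade the current turn for money, in either direction. The adversary fixes an exchange rate between money and score. She buys the turn when the offer is cheap at this rate, sells it when the offer is expensive, and tosses a coin otherwise. The coin costs her almost nothing in expectation, and makes her explore the game. Optimality then implies that, for every rate, there is a region of budgets in which all vertices are priced at that rate (Lem.~\ref{lem:plateau}). We take a sequence of close rates, and monotonicity traps the remaining bids between the corresponding regions.

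\smallskip
To make sure that the adversary can afford her purchases, we measure money relative to her budget. For $x\in[0,1)$, let
\[
y=-\ln(1-x)\qquad\text{and}\qquad \beta(v,y)=\frac{b(v,x)}{1-x}.
\]
If the strategy is monotone, then $\beta(v,\cdot)$ is nondecreasing.

\begin{lemma}\label{lem:plateau}{\bf (Every rate is used somewhere).}
There is a constant $C_1\ge 1$ such that the following holds for all sufficiently small $\eps,\alpha>0$. Every $\eps$-prudent strategy has $\loss\equiv0$, and there is $\hat y\ge\alpha$ such that
\[
|\beta(v,y)-\alpha\,\St(v)|\le C_1(\eps+\alpha)\,\alpha\qquad\text{for all $v\in V$ and $y\in[\hat y-\alpha,\hat y+\alpha]$.}
\]
\end{lemma}
\begin{proof}
Put $\delta=C_1(\eps+\alpha)$, where $C_1$ is chosen below. We may assume that $\delta$ is smaller than $1$ and than every positive difference of potentials. A \emph{position} is a pair $(v,y)$ with $y\geq 0$. Its \emph{error} is $g=\beta(v,y)/\alpha-\St(v)$, and it is \emph{fair} if $|g|\le\delta$ and $\loss(v)=0$. In a two-way game, let $M(v)$ be the set of successors of $v$ of minimal potential. Otherwise let $M(v)=\neig(v)$.

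The other players act as one adversary, who uses two kinds of \emph{responses}.
\begin{itemize}
\item \emph{Concede.} All opponents bid $0$. If one of them wins a tie at $0$, she moves to $m(v)$. The next position is $(m(v),\,y-\ln(1+\beta))$. We assign this turn the \emph{nominal score} $\St(v)-\loss(v)$.
\item \emph{Outbid and move to $u\in M(v)$}, which is allowed when $g\le\delta$. The richest opponent bids $(\beta+\alpha^2)(1-x)$ and the others bid $0$. This is legal, since she holds at least $\rho(1-x)$ and $\beta=O(\alpha)$. The next position is $(u,\,y-\ln(1-\rho(\beta+\alpha^2)))$. The nominal score is $-\rho\,\St(v)$.
\end{itemize}
In every play built from these responses and starting with $y>0$, the lower limit of the average nominal score is at least $-\eps$. Indeed, in a two-way game the nominal score equals the left-hand side of~\eqref{eq:edge}. In the other case it equals the score, except in a lost tie, where it is at least the score.

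Let $Z$ be the sum of the nominal scores so far plus $y/\alpha$. Expanding the logarithms, we find a constant $C_0$, independent of $C_1$, such that the change in $Z$ in one turn is at most
\[
\begin{array}{ll}
-\delta+C_0\alpha &\text{when conceding with } g>\delta,\\
-g-\loss(v)+C_0\alpha &\text{when conceding with } |g|\le\delta,\\
\rho g+C_0\alpha &\text{when outbidding with } g\le\delta.
\end{array}
\]
Let the adversary concede when $g>\delta$ and outbid when $g<-\delta$. When $|g|\le\delta$, she concedes with probability $p$ and outbids otherwise. When outbidding, she picks $u\in M(v)$ uniformly. Since $(1-p)\rho=p$, the error $g$ cancels in the random case. So the expected change in $Z$ is at most $C_0\alpha$ at a fair position, and at most $C_0\alpha-p\delta$ at an unfair one.

Fix an integer $K$ with $K\rho\,\Smin\ge|V|\,\Smax+2$, and let $L=(K+1)|V|$. We claim that there is a position from which every sequence of at most $L$ responses meets only fair positions.

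Suppose not. At a fair position, each response has probability at least $q=\min\{p,(1-p)/|V|\}$. Hence every block of $L+1$ turns contains an unfair position with probability at least $q^L$. Choose $C_1$ so that $C_1pq^L/(L+1)\ge C_0+2$. Since $y\ge0$, the upper limit of the expected average nominal score is at most
\[
C_0\alpha-\frac{p\,\delta\, q^L}{L+1}\le-2\eps .
\]
Nominal scores are bounded, so by Fatou's lemma some play has a lower limit below $-\eps$. This is a contradiction, and the claim follows.

Let $(\hat v,\hat y)$ be the position given by the claim. At a fair position, every outgoing edge is taken by some response. This is clear when $M(v)=\neig(v)$. In a two-way game, a successor outside $M(v)$ is the unique one of maximal potential, and it is $m(v)$ because $\loss(v)=0$. Thus the adversary can steer the token to any vertex in fewer than $|V|$ turns. In particular, $\loss\equiv0$.

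At a fair position, conceding changes $y$ by $-\alpha(\St(v)\pm O(\delta))$, and outbidding changes it by $\alpha(\rho\,\St(v)\pm O(\delta))$. Fix a vertex $v$. From $(\hat v,\hat y)$, outbid $K|V|$ times and then steer to $v$. This reaches a fair position $(v,y^+)$ with
\[
y^+-\hat y\ \ge\ \alpha\big(K\rho\,\Smin-|V|\,\Smax-O(\delta)\big)\ \ge\ \alpha .
\]
Conceding $K|V|$ times instead, we reach a fair position $(v,y^-)$ with $y^-\le\hat y-\alpha$. Since $\beta(v,\cdot)$ is nondecreasing, $|g|\le\delta$ on all of $[y^-,y^+]$.
\end{proof}

We now prove the main result of this section. The parameter $\eta$ trades accuracy for range: taking $\eta$ to be a large constant multiple of $\eps$ covers any fixed interval of budgets $[0,1-c]$.

\begin{theorem}\label{thm:rigid}{\bf (Rigidity).}
There is a constant $C$ such that the following holds whenever $0<\eps\le\eta$ and $\eta$ is sufficiently small. Every $\eps$-prudent strategy $\langle b,m\rangle$ always moves to a successor of maximal potential. Moreover, there are $x^*\in(0,1)$ with $1-x^*\le(\eps/\eta)^{1/C}$, and a nondecreasing $C\eta$-Lipschitz function $\gamma$ on $[0,x^*]$, such that
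\[
|b(v,x)-\gamma(x)\,\St(v)|\le C\eta\,\gamma(x)\qquad\text{for all $v\in V$ and $x\le x^*$.}
\]
The function $\gamma$ vanishes at $0$, is positive elsewhere, and satisfies $\gamma(x^*)\ge\eta(1-x^*)$.
\end{theorem}
\begin{proof}
The claim on moves is part of Lem.~\ref{lem:plateau}. Define rates by
\[
\alpha_0=\eta,\qquad \delta_k=C_1(\eps+\alpha_k),\qquad \alpha_{k+1}=\alpha_k(1-3\delta_k/\Smax).
\]
They decrease to $0$, and $\alpha_{k+1}\ge\alpha_k/2$. Let $y_k$ be the point that Lem.~\ref{lem:plateau} gives for $\alpha_k$. We have
\[
\alpha_{k+1}(\Smax+\delta_{k+1})<\alpha_k(\Smax-\delta_k).
\]
By monotonicity at a vertex of strength $\Smax$, the interval around $y_{k+1}$ lies to the left of the interval around $y_k$. Thus $y_k-y_{k+1}\ge\alpha_k$.

We claim that $y_k\to0$. Otherwise, by monotonicity, all bids vanish on an interval of positive budgets. Starting inside this interval, the adversary wins every turn using positive bids with a small sum, and always moves to a successor of minimal potential. There are no gifts, and the long-run average score is at most $-\rho\,\Smin/|V|<-\eps$, a contradiction.

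Let $A:[0,y_0]\to[0,\eta]$ be the continuous function with $A(0)=0$ and $A(y_k)=\alpha_k$ that is linear on each $[y_{k+1},y_k]$. On this interval, monotonicity gives
\[
\alpha_{k+1}(\St(v)-\delta_{k+1})\le\beta(v,y)\le\alpha_k(\St(v)+\delta_k),
\]
so $\beta(v,y)=A(y)(\St(v)\pm O(\eta))$. The slope of $A$ there is at most $3\delta_k/\Smax\le C'(\eps+A(y))$, where $C'=6C_1/\Smax$. Hence $\ln(\eps+A)$ is $C'$-Lipschitz, and $\eta\le\eps\, e^{C'y_0}$. So $x^*=1-e^{-y_0}$ satisfies $1-x^*\le(\eps/\eta)^{1/C'}$.

Let $\gamma_0(x)=(1-x)A(y)$. Its derivative is $A'(y)-A(y)=O(\eta)$, and it has all the required properties except possibly monotonicity. Let $\gamma(x)=\max_{x'\le x}\gamma_0(x')$, which has the same Lipschitz constant. At a vertex $v$ of strength $\Smax$ and for $x'\le x$,
\[
\gamma_0(x')(\Smax-O(\eta))\le b(v,x')\le b(v,x)\le\gamma_0(x)(\Smax+O(\eta)).
\]
Thus $\gamma_0\le\gamma\le(1+O(\eta))\gamma_0$, and $\gamma$ is as required.
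\end{proof}

\subsection{The generated play stays in the rigid range}\label{sec:range}

From now on, fix an initial configuration in which all budgets are positive, and let every player follow an $\eps$-prudent strategy, for a sufficiently small $\eps$. We call the resulting play the \emph{generated play}.

\begin{lemma}\label{lem:range}
There are nondecreasing $O(\eps)$-Lipschitz functions $\gamma_1,\dots,\gamma_n$ on $[0,1]$, vanishing exactly at $0$, such that in every turn of the generated play all budgets are positive and Player~$i$ bids $\gamma_i(x_i)\big(\St_i(v)\pm O(\eps)\big)$.
\end{lemma}
\begin{proof}
Thm.~\ref{thm:rigid} with $\eta=2^C\eps$ gives a constant $C_2$ such that every bid at a budget $x\le1/2$ is at most $C_2\eps x$. Let $x_{\min}\le 1/2$ be the smallest initial budget, and take $\Smin$ over all players. Choose a constant $D$ with $D^{-1/C}\le x_{\min}/4$ and $D\,\Smin>4|V|C_2$. Apply the theorem again with $\eta=D\eps$ to obtain $x_i^*$ and $\gamma_i$, and extend $\gamma_i$ by a constant beyond $x_i^*$.

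As long as $x_j\le x_j^*$ for all $j$, each player bids an $O(\eps)$-fraction of his budget. So budgets stay positive, and in one turn $1-x_i$ is multiplied by at least $1-O(\eps)$. It remains to show that no $x_i$ ever exceeds $x_i^*$.

Suppose that this first happens at time $t$, for Player~$i$, and let $z=1-x_i^*\le x_{\min}/4$. Initially $1-x_i\ge4z$. Hence $t\ge|V|$, and $z\le1-x_i\le(1+O(\eps))z\le 2z$ in the $|V|$ turns before $t$. In these turns, every other player holds at most $2z\le1/2$, and so bids at most $2C_2\eps z$. On the other hand, $\gamma_i(x_i)\ge\eta z-O(\eps^2)z$. In one of these turns Player~$i$ has positive strength, so he bids at least $\Smin\eta z/2>2|V|C_2\eps z$. He wins that turn, and pays more than he receives in all $|V|$ turns together. His budget at time $t$ is thus smaller than at time $t-|V|$, a contradiction.
\end{proof}

\section{Analyzing the Play Generated by Two Prudent Strategies}

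In this section $n=2$. We first reduce the play to the motion of a price. We then bound its long-run frequencies in every game, and finally describe its path in generic games.

\subsection{The price}

Let $x$ be Player~$1$'s budget. With the functions of Lem.~\ref{lem:range}, define
\[
\Gamma(x)=\gamma_1(x)+\gamma_2(1-x),\qquad \lambda(x)=\frac{\gamma_1(x)}{\Gamma(x)},\qquad \psi(x)=\int_0^x\frac{ds}{\Gamma(s)} .
\]
We call $\lambda\in[0,1]$ the \emph{price}. The coordinate $\psi$ measures the budget in units of the current bids. It is bounded, with a bound that depends on the strategies. We write $\lambda_t$ and $\psi_t$ for the values at turn $t$. For budget strategies we take $\gamma_i(x)=\alpha_ix$.

The \emph{threshold} of a vertex whose strengths are not both zero is
\[
\theta(v)=\frac{\St_2(v)}{\St_1(v)+\St_2(v)} .
\]
An \emph{action} is a triple $e=(v,i,u)$, where $u$ maximizes $\Pot_i$ in $\neig(v)$. It stands for Player~$i$ winning at $v$ and moving to $u$. By Thm.~\ref{thm:rigid}, each turn $t$ of the generated play performs an action $e_t$. The \emph{drift} of $e$ is $d_e(\lambda)=-\lambda\,\St_1(v)$ if $i=1$, and $d_e(\lambda)=(1-\lambda)\,\St_2(v)$ if $i=2$. It is nonincreasing in $\lambda$.

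\begin{lemma}\label{lem:price}
The following hold in the generated play.
\begin{enumerate}
\item The price is an $O(\eps)$-Lipschitz function of $\psi$.
\item $\psi_{t+1}-\psi_t=d_{e_t}(\lambda_t)\pm O(\eps)$. In particular, $|\lambda_{t+1}-\lambda_t|=O(\eps)$.
\item If $v_t$ has a threshold, then Player~$1$ wins only if $\lambda_t\ge\theta(v_t)-O(\eps)$, and Player~$2$ wins only if $\lambda_t\le\theta(v_t)+O(\eps)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Almost everywhere $|d\lambda/dx|=O(\eps)/\Gamma$, which gives the first item. The two bids are $\Gamma\cdot(\lambda\,\St_1\pm O(\eps))$ and $\Gamma\cdot((1-\lambda)\St_2\pm O(\eps))$. Across one payment, $\Gamma$ changes by a factor of $1\pm O(\eps)$, which gives the second item. The difference between the bids is $\Gamma\cdot((\St_1+\St_2)(\lambda-\theta)\pm O(\eps))$, which gives the third.
\end{proof}

\subsection{The generated play is close to a mixture of clearing flows}

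\begin{definition}{\bf (Clearing flows).}
A \emph{circulation} assigns a mass $f(e)\ge0$ to each action, so that at every vertex the entering and leaving masses are equal. It is a \emph{flow} if its total mass is $1$. An action $(v,1,u)$ is \emph{admissible} at price $\lambda$ if $\lambda\,\St_1(v)\ge(1-\lambda)\St_2(v)$, and $(v,2,u)$ is admissible if the reverse weak inequality holds. A flow is \emph{clearing} if, for some $\lambda\in[0,1]$, it uses only actions admissible at $\lambda$ and satisfies
\[
d_f(\lambda):=\sum_e f(e)\,d_e(\lambda)=0 .
\]
\end{definition}

The last condition says that the two players pay each other equal amounts. Note that the definition does not mention strategies or budgets.

\begin{theorem}\label{thm:clearing}
Let $f^T$ be the vector of frequencies of the actions in the first $T$ turns of the play generated by two $\eps$-prudent strategies. For all large $T$, the vector $f^T$ is within $O(\sqrt\eps)$ of the convex hull of the clearing flows.

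Hence, up to $O(\sqrt\eps)$, the payoff $\MP_i$ lies between the least and the greatest average of $w_i$ under a clearing flow. Given the potentials, these two numbers are computable in polynomial time.
\end{theorem}
\begin{proof}
Let $\Theta$ consist of $0$, $1$, and the thresholds. A \emph{cell} is either a point of $\Theta$ or the closed interval between two consecutive points of $\Theta$. For a cell $I$, let $K_I$ be the polyhedral cone of circulations $f$ that use only actions admissible throughout $I$ and satisfy
\begin{equation}\label{eq:cone}
d_f(\min I)\ \ge\ 0\ \ge\ d_f(\max I).
\end{equation}
Since $d_f$ is continuous and nonincreasing, a flow is clearing iff it lies in some $K_I$. The computational claim follows by solving $O(|V|)$ linear programs.

We split the play among the cells by a partition of unity. For $a\in\Theta$, let $\chi_a(\lambda)$ be $1$ when $|\lambda-a|\le\sqrt\eps$, be $0$ when $|\lambda-a|\ge2\sqrt\eps$, and be linear in between. For an interval cell $I$, let $\chi_I=1-\sum_{a\in\Theta}\chi_a$ on $I$, and $\chi_I=0$ elsewhere. These functions sum to $1$ and are $\eps^{-1/2}$-Lipschitz in $\lambda$. By Lem.~\ref{lem:price}, they are $O(\sqrt\eps)$-Lipschitz in $\psi$. For every cell $I$, put
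\[
f_I(e)=\frac1T\sum_{t<T:\ e_t=e}\chi_I(\lambda_t),
\]
so that $f^T=\sum_If_I$. We check that $f_I$ nearly satisfies the constraints of $K_I$.

\emph{Admissibility.} Suppose that $\chi_I(\lambda_t)>0$. If $I$ is an interval, then $\lambda_t\in I$ is at distance more than $\sqrt\eps$ from all thresholds. If $I=\{a\}$, then $\lambda_t$ is within $2\sqrt\eps$ of $a$, and so is far from all other thresholds. In both cases $e_t$ is admissible throughout $I$, by Lem.~\ref{lem:price}.

\emph{Conservation.} A visit to a vertex at time $t\ge1$ enters it with weight $\chi_I(\lambda_{t-1})$ and leaves it with weight $\chi_I(\lambda_t)$. So conservation is violated by $O(\sqrt\eps+1/T)$.

\emph{Balance.} Let $\Psi_I$ be a primitive of $\chi_I(\lambda)$ with respect to $\psi$. It is bounded, and its change in turn $t$ is $\chi_I(\lambda_t)\,d_{e_t}(\lambda_t)\pm O(\sqrt\eps)$. Hence, for large $T$,
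\[
\Big|\frac1T\sum_{t<T}\chi_I(\lambda_t)\,d_{e_t}(\lambda_t)\Big|=O(\sqrt\eps).
\]
When $\chi_I(\lambda_t)>0$, the price is within $2\sqrt\eps$ of $I$, so
\[
d_{e_t}(\max I)-O(\sqrt\eps)\le d_{e_t}(\lambda_t)\le d_{e_t}(\min I)+O(\sqrt\eps).
\]
Thus $f_I$ violates~\eqref{eq:cone} by $O(\sqrt\eps)$.

By Hoffman's bound, each $f_I$ is within $O(\sqrt\eps)$ of a point of $K_I$. The sum of these points has mass $1\pm O(\sqrt\eps)$. After normalization, it is a convex combination of clearing flows.
\end{proof}

\subsection{Generic games have few attractors}\label{sec:generic}

A vertex is \emph{branching} if it has at least two successors. At other vertices the strengths are zero, and we ignore who wins. Suppose that
\begin{itemize}
\item[(G1)] at each branching vertex, each player has a unique successor of maximal potential, and
\item[(G2)] the branching vertices have distinct thresholds.
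\end{itemize}
By (G1), all thresholds lie in $(0,1)$.

\begin{definition}{\bf (Regimes).}
Consider a simple cycle $R$ with a designated winner at each of its branching vertices, whose preferred move follows the cycle. Its \emph{range} is the open interval
\[
I(R)=\big(\max\{\theta(v): \text{Player $1$ wins }v\in R\},\ \min\{\theta(v):\text{Player $2$ wins }v\in R\}\big),
\]
where $\max\emptyset=-\infty$ and $\min\emptyset=\infty$. We call $R$ a \emph{regime} if $I(R)\ne\emptyset$. We write $|R|$ for its length, $w_i(R)$ for its total weight, and $d_R$ for the sum of the drifts along it. The function $d_R$ is affine and strictly decreasing, and its zero $\lambda_R$ is the \emph{target} of $R$.
\end{definition}

The game is \emph{generic} if it satisfies (G1), (G2), and
\begin{itemize}
\item[(G3)] no target equals a threshold.
\end{itemize}

\begin{remark}
If no two branching vertices share a successor, as in recurrent games, then almost all weights are generic. Indeed, strengths at different branching vertices then depend on disjoint sets of potential values. So a failure of (G1)--(G3) places the potentials on one of finitely many proper algebraic hypersurfaces. Normalize each potential to vanish at a fixed vertex. Then $(\Pot_i,\val_i)\mapsto w_i$ is a Lipschitz map between spaces of dimension $|V|$, and the product of these maps sends null sets to null sets.
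\end{remark}

For a vertex $v$ and a price $\lambda$ that is not a threshold, let $R(v,\lambda)$ be the regime reached from $v$ when Player~$1$ wins exactly the branching vertices with threshold below $\lambda$.

Intuitively, while the token circles $R$, the price moves towards $\lambda_R$. We call $R$ \emph{stable} if $\lambda_R\in I(R)$. Otherwise, the endpoint of $I(R)$ on the side of $\lambda_R$ is the threshold of a vertex $u$ of $R$, which we call the \emph{exit} of $R$. In this case we define
\[
\nxt(R)=R(u,\lambda),\qquad\text{for $\lambda$ just beyond $\theta(u)$, outside $I(R)$.}
\]
If $\nxt(R)$ has the same exit $u$ as $R$, then $\nxt(\nxt(R))=R$. We call such a pair of regimes a \emph{seesaw}, and any other cycle of the map $\nxt$ a \emph{loop}. An \emph{attractor} is a stable regime, a seesaw, or a loop.

There are at most $|V|+1$ intervals between thresholds, and each of them supports at most $|V|$ regimes. So the regimes, the map $\nxt$, and the attractors are computable in polynomial time from the potentials. When the out-degree is at most two, the potentials are themselves found by solving a linear system.

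A \emph{lap} of $R$ consists of $|R|$ consecutive turns that follow $R$ with its designated winners. A \emph{phase} of $R$ is a stretch of such turns that contains at least one lap.

\begin{theorem}\label{thm:generic}
In a generic game and for sufficiently small $\eps$, the play generated by any two $\eps$-prudent strategies consists of phases of regimes $R_1,R_2,\dots$, each preceded by fewer than $|V|$ other turns, where $R_{j+1}=\nxt(R_j)$. The sequence ends exactly when it reaches a stable regime. If $\lambda_0$ is not within $O(\eps)$ of a threshold, then $R_1=R(v_0,\lambda_0)$. The payoffs in the attractor that is reached are as follows.
\begin{enumerate}
\item For a stable regime $R$, the path is ultimately periodic and $\MP_i=w_i(R)/|R|$.
\item For a seesaw $\{R,R'\}$ whose exit has threshold $\theta$, let $N=1/|d_R(\theta)|$ and $N'=1/|d_{R'}(\theta)|$. Then
\[
\MP_i=\frac{N w_i(R)+N'w_i(R')}{N|R|+N'|R'|}\pm O(\eps).
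\]
\item For a loop $Q_1,\dots,Q_k$ whose exits have thresholds $\theta_1,\dots,\theta_k=\theta_0$, suppose that the players use budget strategies with parameters $\alpha_1$ and $\alpha_2$. Then
\[
\MP_i=\frac{\sum_jN_jw_i(Q_j)}{\sum_jN_j|Q_j|}\pm O(\alpha_1+\alpha_2),\quad\text{where}\quad N_j=\int_{\theta_{j-1}}^{\theta_j}\frac{d\lambda}{(\alpha_2\lambda+\alpha_1(1-\lambda))\,d_{Q_j}(\lambda)} .
\]
\end{enumerate}
Conversely, every attractor is reached from some initial configuration by two budget strategies with any sufficiently small common parameter.
\end{theorem}
\begin{proof}
We use Lem.~\ref{lem:price} throughout. Consider the first simple cycle that the path closes, with its actual winners. The price moves by $O(\eps)$ until then. So the thresholds of the vertices won by Player~$1$ are at most $\lambda_0+O(\eps)$, and those of the vertices won by Player~$2$ are at least $\lambda_0-O(\eps)$. By (G2), this cycle is a lap of a regime $R_1$, and $R_1=R(v_0,\lambda_0)$ if $\lambda_0$ is far from the thresholds. Similarly, during any lap of a regime $R$, the price is within $O(\eps)$ of $I(R)$.

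\emph{How a phase ends.} Suppose that a phase of $R$ is first violated at turn $t$, at a vertex $u$. Say that Player~$1$ wins $u$, although Player~$2$ won it at turn $t-|R|$. The other case is symmetric. Then the price is $\theta(u)\pm O(\eps)$ during the last lap. By (G2), $\theta(u)$ is the right endpoint of $I(R)$.

By monotonicity, the set of budgets $x$ at which Player~$1$ wins $u$ is upward closed. Hence
\[
0<\psi_t-\psi_{t-|R|}=d_R(\theta(u))\pm O(\eps).
\]
By (G3), it follows that $d_R(\theta(u))>0$, that is, $\lambda_R>\theta(u)$. So $R$ is not stable, and $u$ is its exit. From turn $t$ until the path next closes a simple cycle, the price remains $\theta(u)\pm O(\eps)$. All branching vertices other than $u$ are therefore decided as at a price just above $\theta(u)$, and this cycle is a lap of $\nxt(R)$.

In particular, a phase of a stable regime never ends. If $R$ is not stable, say $\lambda_R>\sup I(R)$, then every lap of $R$ raises $\psi$ by at least a positive constant. Since $\psi$ is bounded, the phase ends. This proves the description of the play and the first item.

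\emph{Seesaws.} Let $u$ be the common exit, and let $R$ be the regime in which Player~$2$ wins $u$. Between consecutive visits to $u$, the play makes a lap of $R$, which raises $\psi$, or a lap of $R'$, which lowers it. Let $\psi^*$ separate the budgets at which Player~$2$ wins $u$ from those at which Player~$1$ does. Each lap from $u$ moves $\psi$ by $O(1)$ in the direction of $\psi^*$. So after the first switch, $\psi$ stays within $O(1)$ of $\psi^*$, and the price stays within $O(\eps)$ of $\theta$.

Suppose that the next $T$ turns contain $k$ laps of $R$ and $k'$ laps of $R'$, counted from $u$. Summing the changes in $\psi$ gives $|k\,d_R(\theta)+k'd_{R'}(\theta)|=O(\eps T+1)$. Together with $k|R|+k'|R'|=T\pm O(1)$, this gives the second item.

\emph{Loops.} Let $\alpha=\alpha_1+\alpha_2$, so that Lem.~\ref{lem:price} holds with error $O(\alpha)$. Direct differentiation gives
\[
\frac{d\lambda}{d\psi}=\frac{\alpha_1\alpha_2}{\Gamma}=\alpha_2\lambda+\alpha_1(1-\lambda)=:h(\lambda).
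\]
After the first round of the loop, a phase of $Q_j$ starts at price $\theta_{j-1}\pm O(\alpha)$ and ends at price $\theta_j\pm O(\alpha)$. These thresholds differ, since the attractor is not a seesaw. Between them, $h=\Theta(\alpha)$, and $d_{Q_j}$ is bounded away from $0$ and has the sign of $\theta_j-\theta_{j-1}$. One lap changes the price by $h(\lambda)d_{Q_j}(\lambda)(1\pm O(\alpha))$, and so changes a primitive of $1/(h\,d_{Q_j})$ by $1\pm O(\alpha)$. The phase thus has $N_j(1\pm O(\alpha))$ laps. Since $N_j=\Theta(1/\alpha)$, the turns between phases form an $O(\alpha)$-fraction of the play, and the third item follows.

For the converse, note that $\lambda=x$ when $\alpha_1=\alpha_2$. Start on a regime $R$ of the attractor, with a budget in $I(R)\cap(0,1)$ that is not a threshold.
\end{proof}

\begin{corollary}{\bf (Recurrent games).}\label{cor:rec}
A generic recurrent game has no loops. Hence there is a list of payoff pairs, computable in polynomial time from the potentials, such that any two $\eps$-prudent strategies earn one of these pairs up to $O(\eps)$. Every pair in the list is a limit of such payoffs, from some initial configuration, as $\eps\to0$.
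\end{corollary}
\begin{proof}
Changing the winner at the exit $u$ of $R$ does not change the path from the root to $u$. So $u$ lies on $\nxt(R)$, and $\theta(u)$ is an endpoint of its range. Unless $\nxt(R)$ is stable or forms a seesaw with $R$, it exits at the other endpoint. The thresholds of successive exits thus move strictly in one direction, which rules out a loop.
\end{proof}

\begin{example}
We derive the numbers in Ex.~\ref{ex:intro}, with Blue as Player~$1$. The strengths at $(v_0,v_1)$ are $(1.2,1)$ for Blue, $(0.2,1.5)$ for Orange, and $(2.4,1)$ for Red. In both pairings the game is generic, and its only attractor is a seesaw with exit $v_0$ between $R=v_0v_1\ell_1$ and $R'=v_0\ell_3$.

Against Orange, $\theta(v_0)=1/7$, and Orange wins both biddings of $R$. The drifts are $10.2/7$ and $-1.2/7$, so the laps occur in ratio $2:17$ and the payoffs are $(36/40,\,4/40)$. Against Red, $\theta(v_0)=2/3$, and Blue wins $v_1$. The drifts are $2/15$ and $-4/5$, so the ratio is $6:1$ and the payoffs are $(8/20,\,10/20)$.
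\end{example}

\begin{example}
Loops occur, and their payoffs do depend on the strategies. Take the cycle $v_1v_2v_3v_4$ with self-loops at $v_1$ and $v_3$, and the weights $w_1=(-1,-2,2,0)$ and $w_2=(2,0,-1,-2)$. Both values are $0$, the potentials are $(0,2,4,0)$ and $(4,0,0,2)$, and the thresholds are $\theta(v_1)=2/3$ and $\theta(v_3)=1/3$. Player~$2$ holds the token at $v_1$ until the price rises to $2/3$, and then Player~$1$ holds it at $v_3$ until the price falls to $1/3$. As the parameters of two budget strategies tend to $0$, the fraction of time at $v_1$ tends to $1/2$ if $\alpha_1=\alpha_2$, and to $\ln(64/25)/\ln(32/5)\approx0.506$ if $\alpha_1=2\alpha_2$.
\end{example}

\section{The Generated Allocation for Any Number of Players}\label{sec:alloc}

We return to $n\ge2$ players. There are $k$ items, which are auctioned one after the other in every \emph{round}. Player~$i$ has value $c_{ij}\ge0$ for item $j$, and values at least one item positively.

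The \emph{allocation game} has a vertex $v_j$ for each item, with successors $\ell_{j1},\dots,\ell_{jn}$ that all point to $v_{j+1}$, where $v_{k+1}=v_1$. Visiting $\ell_{ji}$ gives item $j$ to Player~$i$. Thus $w_i(\ell_{ji})=c_{ij}$, and all other weights are $0$. From the potential equation,
\[
\St_i(v_j)=(1-p)\,c_{ij}\qquad\text{and}\qquad 2k\cdot\val_i=\frac1n\sum_jc_{ij}.
\]
The game is two-way and satisfies the standing assumption. A round has $2k$ turns. So an $\eps$-prudent strategy is just a monotone budget-based strategy that guarantees the \emph{proportional share} $\frac1n\sum_jc_{ij}$ per round, up to $2k\eps$.

A \emph{fractional allocation} divides each item among the players, and gives them additive utilities $U_1,\dots,U_n$. It has \emph{maximum Nash welfare} if it maximizes $\prod_iU_i$. All such allocations have the same positive utility vector $U^*$. They are the competitive equilibria from equal incomes~\cite{EG59}, and so they are Pareto optimal and envy-free~\cite{Var74}. The first-order condition for the maximum is
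\begin{equation}\label{eq:foc}
\sum_iU_i/U_i^*\le n\qquad\text{for every fractional allocation.}
\end{equation}

\begin{theorem}\label{thm:nash}
In an allocation game with positive initial budgets, let every player follow an $\eps$-prudent strategy. For all large $N$, the average allocation in the first $N$ rounds is within $O(\sqrt\eps)$ of a maximum Nash welfare allocation. In particular, Player~$i$ earns $U_i^*\pm O(\sqrt\eps)$ per round.
\end{theorem}
\begin{proof}
We show that the players' normalizations, suitably scaled, become nearly equal on average. Take $\gamma_i$ from Lem.~\ref{lem:range}, and let $r_i(x)=(1-p)\,U_i^*\,\gamma_i(x)$.

Consider one round. Write $r_i$ for the value of $r_i(x_i)$ at its start, $\rmax$ for the largest of these values, $\mu$ for their mean, and $D=\rmax-\min_ir_i$ for their spread. Let $\tau_iU_i^*$ be Player~$i$'s total value for the items whose biddings he wins in the round. By~\eqref{eq:foc}, $\sum_i\tau_i\le n$.

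All bids in the round are $O(\rmax)$, so each $r_i(x_i)$ changes during the round by $O(\eps)\rmax$. Hence Player~$i$ bids $r_ic_{ij}/U_i^*\pm O(\eps)\rmax$ for item $j$, and $O(\eps)\rmax$ at the remaining vertices. In total he pays $r_i\tau_i\pm O(\eps)\rmax$. With $P=\sum_ir_i\tau_i$, his budget changes by
\begin{equation}\label{eq:dx}
\Delta x_i=(1+\rho)\Big(\frac Pn-r_i\tau_i\Big)\pm O(\eps)\rmax .
\end{equation}
Each item is won by the highest bidder. Comparing with an allocation whose utilities are $U^*$, we obtain
\begin{equation}\label{eq:P}
P\ \ge\ \sum_j\max_i\frac{r_ic_{ij}}{U_i^*}-O(\eps)\rmax\ \ge\ n\mu-O(\eps)\rmax .
\end{equation}

Let $F=\sum_i\int_0^{x_i}r_i(s)\,ds$, which is bounded. Its change in the round is $\sum_ir_i\Delta x_i\pm O(\eps)\rmax^2$. Using~\eqref{eq:dx}, and then~\eqref{eq:P} together with $\sum_i\tau_i\le n$,
\begin{align*}
\frac{\Delta F}{1+\rho}&=\mu P-\sum_ir_i^2\tau_i\pm O(\eps)\rmax^2\\
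&=-\sum_i\tau_i(r_i-\mu)^2-\mu\Big(P-\mu\sum_i\tau_i\Big)\pm O(\eps)\rmax^2\\
&\le-\sum_i\tau_i(r_i-\mu)^2+O(\eps)\rmax^2 .
\end{align*}

We next bound the last sum from below. Let $q_j=\max_ic_{ij}/U_i^*$. By~\eqref{eq:foc}, a maximum Nash welfare allocation maximizes $\sum_iU_i/U_i^*$, so it gives item $j$ only to players who attain $q_j$. Since $U^*$ is positive, every player attains $q_j>0$ for some item $j$. Take such an item for a player with $r_i=\rmax$, and let $h$ be the player who wins it in this round. Then
\[
r_h\,c_{hj}/U_h^*\ \ge\ \rmax\,(q_j-O(\eps)).
\]
As $r_h\le\rmax$ and $c_{hj}/U_h^*\le q_j$, we get $r_h\ge(1-O(\eps))\rmax$ and $\tau_h\ge q_j/2$. Moreover, $\rmax-\mu\ge D/n$. So there is a constant $\kappa>0$ with
\begin{equation}\label{eq:lyap}
\Delta F\le-\kappa D^2+O(\eps)\rmax^2 .
\end{equation}

Let $r_*$ be the infimum of $\rmax$ over all rounds. For any two rounds, some player is at least as rich at the start of the first as at the start of the second. Since the functions $r_i(\cdot)$ are nondecreasing, the largest $r_i$ in any round is at least the smallest $r_i$ in any other. Hence $0<\min_ir_i\le r_*\le\rmax$ in every round. In particular, $|r_i-r_*|\le D$ and $\rmax^2\le2r_*^2+2D^2$.

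Now average~\eqref{eq:lyap} over $N$ rounds. Since $F$ is bounded and $\eps$ is small, the average of $D^2$ is $O(\eps)r_*^2$ for large $N$. By Cauchy--Schwarz, the average of $D$ is $O(\sqrt\eps)r_*$. By~\eqref{eq:dx} and~\eqref{eq:P},
\[
\frac{\Delta x_i}{1+\rho}\ \ge\ \mu-r_i\tau_i-O(\eps)\rmax\ \ge\ r_*(1-\tau_i)-O(D+\eps r_*).
\]
The average of $\Delta x_i$ tends to $0$, so the average of $\tau_i$ is at least $1-O(\sqrt\eps)$ for large $N$.

A player who wins an item that he values positively takes it, by Thm.~\ref{thm:rigid}. So the average allocation gives each Player~$i$ at least $U_i^*-O(\sqrt\eps)$. By~\eqref{eq:foc}, it also gives him at most $U_i^*+O(\sqrt\eps)$. Finally, the allocations with utilities $U^*$ form a nonempty polytope, and Hoffman's bound completes the proof.
\end{proof}

We conclude by showing that the guarantees alone do not force this outcome.

\begin{example}\label{ex:nonmono}{\bf (Monotonicity is needed).}
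Take two players and three items, with values $(6,0,4)$ and $(0,6,2)$. The strengths are $(3,0,2)$ and $(0,3,1)$, and $U^*=(10,6)$. Fix a small $\alpha$ and let $h=\alpha/100$. Both players move to successors of maximal potential. Player~$2$ bids $\min\{\alpha x,h\}\,\St_2(v)$, which is $O(\alpha)$-prudent by Lem.~\ref{lem:suff}.

For Player~$1$, let $\gamma(x)=\min\{\alpha x,5h\}$ for $x<1/2$, let $\gamma(x)=5h/12$ for $x\ge1/2$, and let $\Phi(x)=\int_x^1ds/\gamma(s)$. With budget $x>0$, he bids the amount $b$ for which $\Phi(x-b)=\Phi(x)+\St_1(v)$. There is one exception: for the third item and with budget exactly $1/2$, he bids $5h/6$.

Winning raises $\Phi$ by at most $\St_1(v)$. Losing lowers $\Phi$ by at least $\St_1(v)-O(\alpha)$. For the exceptional bid this is immediate, and for the others it holds because $\gamma(s+b)\le(1+O(\alpha))\gamma(s)$ for $s\in[x-b,x]$. As in Lem.~\ref{lem:suff}, this budget-based strategy is strongly $O(\alpha)$-optimal. It is not monotone.

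Start at the third item with equal budgets. Player~$2$ wins it for $h$. Player~$1$ then wins the first item for $4h$, Player~$2$ wins the second for $3h$, and the configuration repeats. The utilities are $(6,8)$, however small $\alpha$ is.
\end{example}

\section{Discussion}

Under our standing assumption, a prudent strategy is determined, up to a small error and at budgets bounded away from $1$, by a single slowly varying function of the budget. This is what allows us to predict the generated play without knowing how the agents were built.

Rigidity also limits what such agents can achieve. In the graph of Ex.~\ref{ex:intro}, give both players the rewards $(K,-K,1)$ for a large $K$. By Thm.~\ref{thm:rigid}, all $\eps$-prudent strategies with small $\eps$ move from $v_0$ to $\ell_3$. They earn $1/2$, although both players could earn $K/3$. So the efficiency in Thm.~\ref{thm:nash} does not extend to all graphs, and an efficient decoupled design must leave this class of strategies.

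Several questions remain. We do not address exact periodicity for a fixed $\eps$ in seesaws and loops. We do not know whether the error $O(\sqrt\eps)$ in Thms.~\ref{thm:clearing} and~\ref{thm:nash} can be improved to $O(\eps)$. Finally, it would be interesting to find analogous rigidity theorems for strategies that depend on the accumulated reward, such as the block strategy, and for poorman and all-pay bidding.

\end{document}
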